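# Fractional ideal-gas statistics of rare fluctuations in dense random organization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady state of random organization is not known in closed form, and the effect of noise correlations on it has been described mainly through small density fluctuations. Here, we determine the probability of macroscopic fluctuations. We study the continuous-time model with a smooth interaction cutoff, in any dimension, with correlation $c\in[-1,0]$ between the kicks that two particles give each other. For fixed $c>-1$, we prove that $N$ particles have the large deviations of an ideal gas of $2N/(1+c)$ particles. This holds as the volume and the density both diverge, at arbitrary relative rates. We also prove, uniformly in $c$ and at sufficiently large density and volume, that a given small macroscopic deviation has log-probability of order $-N/[(1+c)+(2R/L)^2]$, where $R$ is the particle radius and $L$ the box size. At $c=-1$, short-range kicks therefore produce the $L^{d+2}$ scaling of a Coulomb gas. The proofs cover every steady state and use no linearization, closure or mixing assumption.

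---

An equilibrium gas gathers in one half of its container with a probability fixed by its free energy. Far from equilibrium, such probabilities are used to *define* a free energy [1]. They are difficult to compute, because the stationary measure is usually unknown and is generically nonlocal when the density is conserved [2].

Random organization (RO), in which only overlapping particles move, is a basic example [3]. Simulations and field theories find that its active phase is hyperuniform when the kicks conserve the center of mass [4–6]. Anand, Zhang and Martiniani placed this case at one end of a family, indexed by the correlation $c$ between the two kicks within a pair [7]. Their linearized theory gives a structure factor $S(0)=(1+c)/2$ for RO and a crossover length proportional to $(1+c)^{-1/2}$. Later work has examined entropy production in this family [8] and nucleation in hyperuniform field theories [9]. A structure factor, however, describes only typical fluctuations. What is the free energy of the particle system, and how does it depend on $c$? What replaces it at $c=-1$?

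Here, we answer both questions for continuous-time RO at high density. For $c>-1$, the free energy is that of an ideal gas in which each molecule counts as $(1+c)/2$ of a particle, whatever the shape of the smooth interaction kernel. As $c\to-1$, the cost of a fluctuation ceases to be extensive. The closest rigorous work that we know is by Gess and Heydecker [10, 11]. They study large deviations of a zero-range process that has the same macroscopic description as the case $c=0$. That process lives on a lattice, is reversible, and has explicit product steady states. No such structure is available for RO, and we construct three Lyapunov functions in its place.

### Setup

We place $N$ particles on the unit torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, $d\ge1$. The interaction range is $\varepsilon=2R/L$, and $n=N\varepsilon^d$ is proportional to the volume fraction. We write $\kappa=1+c$.

Up to the unit of time, the continuous-time RO model of Ref. [7] is

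$$dx_i=\sum_{j\ne i}\sqrt{\tfrac2N\lambda^\varepsilon(x_i-x_j)}\;dB_{ji},\qquad \lambda^\varepsilon=\varepsilon^{-d}\lambda(\cdot/\varepsilon). \tag{1}$$

The $B_{ji}$ are standard Brownian motions. Corresponding components of $B_{ij}$ and $B_{ji}$ have correlation $c\in[-1,0]$, and all other correlations vanish.

In Ref. [7], $\lambda$ is a multiple of the indicator of the unit ball. We smooth this cutoff, so that Eq. (1) has smooth coefficients. Throughout, $\lambda=\chi^4$ with $\int\lambda=1$, where $\chi$ is a fixed smooth even function supported in the unit ball and $\chi(0)\neq0$. The cutoff may be arbitrarily steep, and isolated particles still do not move.

A *steady state* $\pi$ is any invariant probability measure of Eq. (1). Steady states exist by compactness, and we do not assume uniqueness. We study the density profile $\mu=N^{-1}\sum_i\delta_{x_i}$ in the weak topology, and denote the uniform profile by $1$. A *dense limit* is any sequence of systems and steady states with $\varepsilon\to0$ and $n\to\infty$. The correlation $c$ may vary along the sequence.

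### Universal free energy

Let $\operatorname{Ent}(\sigma)=\int\sigma\log\sigma$, with the value $+\infty$ if $\sigma$ has no density.

**Theorem 1.** *Consider a dense limit in which $\kappa/[\varepsilon^2\log(1/\varepsilon)]\to\infty$, for example one with fixed $c>-1$. For every closed set $\mathcal F$ and open set $\mathcal O$ of probability measures on $\mathbb T$,*

$$\limsup\frac{\kappa}{2N}\log\pi(\mu\in\mathcal F)\le-\inf_{\mathcal F}\operatorname{Ent},\qquad 
\liminf\frac{\kappa}{2N}\log\pi(\mu\in\mathcal O)\ge-\inf_{\mathcal O}\operatorname{Ent}. \tag{2}$$

This is Sanov's theorem with $N$ replaced by $2N/(1+c)$. No relation between $n$ and $\varepsilon$ is required. For fixed $c>-1$, a diagonal argument therefore gives Eq. (2) when the thermodynamic limit is taken first and the density is increased afterwards.

For example, take a sub-box of volume $v$ and a number $q\in(v,1)$. The probability that the sub-box contains at least $qN$ particles is

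$$\exp\left\{-\frac{2N}{1+c}\left[q\log\frac qv+(1-q)\log\frac{1-q}{1-v}+o(1)\right]\right\}. \tag{3}$$

For $v=1/2$ and $q\to1$, the familiar rate $2^{-N}$ becomes $4^{-N}$ at $c=0$ and $16^{-N}$ at $c=-1/2$. The quadratic part of the exponent near $q=v$ agrees with the prediction $S(0)=(1+c)/2$ of Ref. [7].

### Crossover to anti-correlated noise

The exponent in Eq. (3) diverges as $c\to-1$. The next result shows how the box size cuts off this divergence. We measure deviations by the quadratic Wasserstein distance $W_2$.

**Theorem 2.** *There are constants $C,\eta_0>0$, depending only on $d$ and $\lambda$, with the following property. For each $\eta\in(0,\eta_0)$ there are $n_0$ and $\varepsilon_0>0$ such that, for all $n\ge n_0$, $\varepsilon\le\varepsilon_0$, $c\in[-1,0]$ and all steady states,*

$$\exp\left(-\frac{C\eta^2N}{\kappa+\varepsilon^2}\right)\le\pi\big(W_2(\mu,1)>\eta\big)\le\exp\left(-\frac{\eta^2N}{C(\kappa+\varepsilon^2)}\right). \tag{4}$$

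Here the density may stay fixed as $L\to\infty$. The cost is extensive when $L/2R\gg(1+c)^{-1/2}$, and is of order $n(L/2R)^{d+2}$ when $L/2R\ll(1+c)^{-1/2}$. The crossover length of the linearized theory thus also governs rare events of the particle system. At $c=-1$, the exponent $d+2$ is that of macroscopic charge fluctuations in a Coulomb gas [12].

### Fluctuating hydrodynamic picture

A heuristic argument explains Eq. (2). If the density is nearly constant over the interaction range, the hydrodynamic equation of Ref. [7] becomes

$$\partial_t\rho=\Delta\rho^2+\sqrt{2\kappa/N}\;\nabla\cdot(\rho\,\xi),$$

where $\xi$ is white noise. The diffusivity is $2\rho$ and the mobility is $\kappa\rho^2$. The Einstein relation of macroscopic fluctuation theory [1] then gives a free energy density with second derivative $2/(\kappa\rho)$.

The difficulty is the assumption. Activity is quadratic in the density, so clumps or oscillations at any scale between $R$ and $L$ might offer a cheaper route to a rare profile. The proofs rule this out.

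Three limitations should be noted. First, the theorems concern macroscopic deviations at high density. They do not establish $S(k)\sim k^2$, and they do not cover discrete time or a sharp cutoff. Second, for $\kappa=O(\varepsilon^2\log(1/\varepsilon))$ we obtain the order of the cost but not a rate function. Third, isotropic kicks matter. In biased random organization and stochastic gradient descent, kicks act along the line of centers. Particles placed on a circle parallel to an axis then stay on it, so for $d\ge2$ Eq. (2) cannot hold for every steady state of those models.

Within these limits, the noise correlation determines the entire macroscopic free energy for fixed $c>-1$, together with the length below which its extensivity fails.

### References

1. L. Bertini, A. De Sole, D. Gabrielli, G. Jona-Lasinio and C. Landim, Rev. Mod. Phys. **87**, 593 (2015).
2. F. De Luca, M. E. Cates and C. Nardini, arXiv:2606.14483.
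3. L. Corté, P. M. Chaikin, J. P. Gollub and D. J. Pine, Nat. Phys. **4**, 420 (2008).
4. D. Hexner and D. Levine, Phys. Rev. Lett. **118**, 020601 (2017).
5. F. De Luca, X. Ma, C. Nardini and M. E. Cates, J. Phys.: Condens. Matter **36**, 405101 (2024).
6. R. Maire and L. Chaix, J. Chem. Phys. **163**, 214507 (2025).
7. S. Anand, G. Zhang and S. Martiniani, Nat. Commun. **17**, 2346 (2026); arXiv:2505.22933.
8. M. Casiulis, S. Anand and S. Martiniani, arXiv:2607.07411.
9. R. Maire, arXiv:2602.20308.
10. B. Gess and D. Heydecker, arXiv:2303.11289.
11. B. Gess and D. Heydecker, arXiv:2602.09547.
12. B. Jancovici, J. L. Lebowitz and G. Manificat, J. Stat. Phys. **72**, 773 (1993).
13. J. Feng and T. G. Kurtz, *Large Deviations for Stochastic Processes* (AMS, 2006).
14. M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan, Commun. Math. Phys. **118**, 31 (1988).
15. H. Dietert and A. Moussa, *Persisting entropy structure for nonlocal cross-diffusion systems*, arXiv:2101.02893.
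16. R. J. McCann, Adv. Math. **128**, 153 (1997).
17. N. Gozlan and N. Juillet, Proc. London Math. Soc. **120**, 434 (2020).
18. J. L. Vázquez, *The Porous Medium Equation* (Oxford, 2007).
19. J.-D. Benamou and Y. Brenier, Numer. Math. **84**, 375 (2000).
20. N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, J. Funct. Anal. **273**, 3327 (2017).
21. J. Backhoff-Veraguas, M. Beiglböck and G. Pammer, Calc. Var. PDE **58**, 203 (2019).

## Methods

### Stationarity identity

With $\lambda_{ij}=\lambda^\varepsilon(x_i-x_j)$, the generator of Eq. (1) and its quadratic form are

$$\mathcal L=\frac1N\sum_{i\ne j}\lambda_{ij}(\Delta_i+c\nabla_i\cdot\nabla_j),\qquad
\Gamma(G)=\frac1N\sum_{i\ne j}\lambda_{ij}\Big[\kappa|\nabla_iG|^2+\frac{|c|}2|\nabla_iG-\nabla_jG|^2\Big]. \tag{5}$$

Given a speed $M>0$, set $\mathcal H(G)=\mathcal LG+M\Gamma(G)$. Since $\mathcal Le^{MG}=Me^{MG}\mathcal H(G)$,

$$\int\mathcal H(G)\,e^{MG}d\pi=0\qquad\text{for all }G\in C^2. \tag{6}$$

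This is the only property of $\pi$ that we use. Adding correctors to $G$ follows the perturbed test function method [13]. Our first two Lyapunov functions play the roles of the one-block and two-block estimates [14]. The first rests on an entropy cancellation known for nonlocal cross-diffusion equations [15]. The third combines the Jacobian argument behind displacement convexity [16] with barycentric transport [17].

### Cited results

Besides textbook analysis, we use the following facts.

(i) The equation $\partial_t\sigma=\Delta\sigma^2$ on $\mathbb T$, with smooth positive initial data, has a global smooth solution that stays above its initial minimum [18].

(ii) If smooth positive probability densities satisfy $\partial_t\sigma+\nabla\cdot j=0$, then $W_2(\sigma(0),\sigma(t))\le\int_0^t(\int|j|^2/\sigma)^{1/2}dt'$ [19].

(iii) On a compact metric space, let $\mathcal C(x,p)\ge0$ be jointly lower semicontinuous, and convex in the probability measure $p$. The minimum of $\int\mathcal C(x,p_x)\,\nu(dx)$ over kernels carrying $\nu$ to $\nu'$ is attained. It equals the supremum over continuous $\varphi$ of $\int\inf_p[\mathcal C(x,p)+\int\varphi\,dp]\,\nu(dx)-\int\varphi\,d\nu'$ [20, 21].

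# Supplementary Information

## I. Theory

We work along a dense limit. Constants $C$ may change from line to line and depend only on $d$, $\lambda$ and any fixed test functions. Terms $o(1)$ are uniform in the configuration, with auxiliary parameters held fixed. The $L^2(\mathbb T)$ norm is $\|\cdot\|$. For a function or measure $f$, we write $f_s=e^{s\Delta}f=p_s*f$, where $p_s$ is the heat kernel.

### A. Local estimates

Define

$$\rho=\mu_{\varepsilon^2},\qquad a=\lambda^\varepsilon*\mu,\qquad P=a\mu,\qquad Q=\|\rho\|^2\geq1,\qquad W=W_2(\mu,1),$$

$$D=\sum_{k\in2\pi\mathbb Z^d}\frac{|\varepsilon k|^2\,|\hat\mu(k)|^2}{(1+|\varepsilon k|^2)^{d+2}},\qquad \mathcal E=\|\rho-1\|^2+D .$$

Thus $P$ is the activity, and $D$ measures structure near the interaction scale. Note that $a\le C\rho$ and $\Gamma(G)\le2\sum_ia(x_i)|\nabla_iG|^2$.

Tile $\mathbb T$ by equal cubic cells of side in $[\varepsilon/2,\varepsilon]$, and let $f^*$ equal $\sup|f|$ on each cell. On a cell $\square$ we have $\mu(\square)\le C\varepsilon^d\inf_\square\rho$. Cauchy–Schwarz and the Sobolev inequality on cells give

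$$\int|f|\,d\mu\le CQ^{1/2}\|f^*\|,\qquad\int\frac{|f|}{\rho}\,d\mu\le C\int f^*,\qquad\|f^*\|\le C\|(1-\varepsilon^2\Delta)^df\|. \tag{S1}$$

For a kernel with $|b(z)|\le e^{-|z|}$, Young's inequality on the lattice of cells gives

$$\int(b^\varepsilon*\mu)^*\le C,\qquad\|(b^\varepsilon*\mu)^*\|^2+\iint|b^\varepsilon(x-y)|\,d\mu\,d\mu\le CQ. \tag{S2}$$

Comparing Fourier multipliers in the last bound of Eq. (S1), we get

$$\|(a-\rho)^*\|^2\le CD,\qquad\|(\rho(\cdot+y)-\rho)^*\|^2\le C\frac{|y|^2}{\varepsilon^2}D,\qquad\|(\rho-1)^*\|^2\le C\mathcal E. \tag{S3}$$

**Activity and squared density.** For bounded $f$,

$$\Big|\int f\,(P_{\varepsilon^2}-\rho^2)\Big|\le CD^{1/2}\|\rho f\|+CD\|f\|_\infty. \tag{S4}$$

To see this, let $z=x+B$ with $B\sim p_{\varepsilon^2}$. The integral equals $\mathbb E\int[a(x)-\rho(z)]f(z)\,\mu(dx)$. Apply Cauchy–Schwarz with weight $\rho(x)$. By Eqs. (S1) and (S3), $\mathbb E\int[a(x)-\rho(z)]^2\rho(x)^{-1}d\mu\le CD$. For the other factor, the inequality $\rho(x)\le2\rho(z)+[\rho(x)-\rho(z)]^2/\rho(x)$ gives

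$$\mathbb E\int\rho(x)f(z)^2d\mu\le2\|\rho f\|^2+CD\|f\|_\infty^2 .$$

**Expansion around the uniform profile.** For fixed smooth $f$ and smooth compactly supported $b$,

$$\iint f(x)\,b^\varepsilon(x-y)\,d\mu\,d\mu=\int f\int b+O(W+\mathcal E). \tag{S5}$$

Indeed, write $\mu=1+\nu$. The terms linear in $\nu$ are $O(W)$. With $m(k)=(1+|\varepsilon k|^2)^{-(d+1)/2}$, we have $|\hat b(\varepsilon k)|\le Cm(k)m(k+l)(1+|l|)^{d+1}$. The quadratic term is therefore at most

$$\sum_{k,l}|\hat f(l)\,\hat b(\varepsilon k)\,\hat\nu(k)\,\hat\nu(k+l)|\le C\sum_km(k)^2|\hat\nu(k)|^2\le C\mathcal E .$$

### B. Smoothed entropy

For $0<s\le1$, define

$$\mathcal S(s)=\operatorname{Ent}(\mu_s),\qquad\ell^s=(\log\mu_s)_s,\qquad u^s=\nabla\log\mu_s,\qquad I(s)=\int(|u^s|^2)_s\,dP.$$

We have $0\le\mathcal S(s)\le C\log(2/s)$ and $-\mathcal S'(s)=\int\mu_s|u^s|^2\le d/(2s)$. Differentiating in the particle positions gives $N\nabla_i\mathcal S(s)=\nabla\ell^s(x_i)$ and

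$$\nabla_i\otimes\nabla_j\,\mathcal S(s)=\frac{\delta_{ij}}N\nabla^2\ell^s(x_i)+\frac1{N^2}\int\frac{\nabla p_s(z-x_i)\otimes\nabla p_s(z-x_j)}{\mu_s(z)}\,dz.$$

The last matrix is positive semidefinite. Its contribution to $\mathcal L\mathcal S(s)$ is thus at most $\frac2N\iint|\nabla p_s(z-x)|^2\mu_s(z)^{-1}dz\,P(dx)$. Tile $\mathbb T$ by cubes $\square'$ of side comparable to $\sqrt s$. For each of them,

$$\int_{\square'}\frac{|\nabla p_s(z-x)|^2}{\mu_s(z)}\,\mu(dx)\le\sup_{x\in\square'}\frac{|\nabla p_s(z-x)|^2}{p_s(z-x)},$$

and the right side has $z$-integral at most $C/s$. Hence

$$\mathcal L\mathcal S(s)\le\int\Delta\ell^s\,dP-\frac{\lambda(0)}n\mathcal S'(s)+\frac C{Ns}\sum_{\square'}\sup_{\square'}a. \tag{S6}$$

The middle term accounts for the exclusion of $i=j$ in Eq. (5). By Eq. (S2), the last sum is at most $Cs^{-d/2}$ for $s\le\varepsilon^2$. For $s\ge\varepsilon^2$, Eq. (S2) and Cauchy–Schwarz bound it by $Cs^{-d/4}\varepsilon^{-d/2}Q^{1/2}$.

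Next, $\nabla\ell^s=(u^s)_s$, so $|\nabla\ell^s|^2\le(|u^s|^2)_s$. Gaussians satisfy $\int[p_s(z-x)^{1/2}-p_s(z-y)^{1/2}]^2dz\le\min\{2,|x-y|^2/(8s)\}$. Cauchy–Schwarz then gives

$$|\nabla\ell^s(x)-\nabla\ell^s(y)|^2\le C\min\{1,|x-y|^2/s\}\,\big[(|u^s|^2)_s(x)+(|u^s|^2)_s(y)\big].$$

Substituting in Eq. (5),

$$N\Gamma(\mathcal S(s))\le C\big(\kappa+\min\{1,\varepsilon^2/s\}\big)I(s). \tag{S7}$$

### C. Lyapunov function at the interaction scale

**Lemma 1.** *Let $\tau=\max\{\varepsilon,n^{-1/(d+2)}\}$ and $U_1=\varepsilon^2\mathcal S(\tau\varepsilon^2)$. Then $0\le U_1=o(1)$ and*

$$\mathcal LU_1\le-C^{-1}\big[D+N\varepsilon^{-2}\Gamma(U_1)\big]+o(1)Q.$$

*Proof.* The bound on $U_1$ follows from $\tau\ge\varepsilon$. Put $s=\tau\varepsilon^2$. The last two terms of Eq. (S6), multiplied by $\varepsilon^2$, are $O(\tau^{-1-d/2}/n)=o(1)$. By Eq. (S7), it suffices to show

$$-\varepsilon^2\int\Delta\ell^s\,dP\ge C^{-1}[D+\varepsilon^2I(s)]-C\tau^{1/4}Q. \tag{S8}$$

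All terms scale alike under a change of length unit. We may therefore take $\varepsilon=1$ and $s=\tau$, on a larger torus.

Write $u=u^\tau$. Let $\mathsf E$ denote integration against $\mu(dx)\mu(dy)p_\tau(B)dB$, where $y$ runs over all periodic images, and put $z=x+B$. Then $u(z)=-\mathsf E[B\mid z,y]/(2\tau)$. By Jensen's inequality and Eq. (S2), for every $m\ge1$,

$$\mathsf E\Big[e^{-|z-y|}\big(|\sqrt\tau\,u(z)|^m+|B/\sqrt\tau|^m+e^{m|B|}\big)\Big]\le C_mQ. \tag{S9}$$

**Expansion.** Set $J=\int a\mu_\tau|u|^2=\mathsf E[\lambda(z-y)|u(z)|^2]$. For an even kernel $b$, set

$$X[b]=-\iint\Delta b(x-y)\,d\mu\,d\mu,$$

the quadratic form with Fourier multiplier $|k|^2\hat b(k)$. Integration by parts gives

$$-\int\Delta\ell^\tau dP=\int\nabla P_\tau\cdot u=-\frac1{2\tau}\mathsf E[\lambda(x-y)\,B\cdot u(z)].$$

Since $\lambda=\chi^4$, we have $|\nabla\lambda|\le C\lambda^{3/4}$ and $|\nabla^2\lambda|\le C\lambda^{1/2}$. Hence

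$$\lambda(x-y)=\lambda(z-y)-B\cdot\nabla\lambda(z-y)+O\big(\lambda(z-y)^{1/2}|B|^2+|B|^3e^{|B|-|z-y|}\big). \tag{S10}$$

The first term contributes $J$. By Eq. (S9), the remainder contributes $O(\sqrt{\tau JQ}+\sqrt\tau Q)$.

For the middle term, use $B\otimes B\,p_\tau/(2\tau)=p_\tau\mathrm{Id}+2\tau\nabla^2p_\tau$. Its contribution is

$$\int\nabla a\cdot\nabla\mu_\tau+\tau\int\frac{\nabla a\cdot\nabla|\nabla\mu_\tau|^2}{\mu_\tau}=X[\lambda_\tau]+\tau\int(\nabla a\cdot u-\Delta a)\,\mu_\tau|u|^2.$$

By Hölder's inequality and Eq. (S9), the last term is $O(\tau^{1/4}J^{3/4}Q^{1/4}+\sqrt{\tau JQ})$. Also $X[b_\tau]=X[b]+O(\sqrt\tau Q)$ for compactly supported $b\in C^3$. Thus

$$-\int\Delta\ell^\tau dP=J+X[\lambda]+O\big(\tau^{1/4}(J+Q)\big). \tag{S11}$$

**Positivity.** Choose an even $\lambda'\in C^3$ with $0\le\lambda'\le\lambda$ and $\hat\lambda'(k)\ge C^{-1}(1+|k|^2)^{-d-2}$. To construct it, take the positive Bessel kernel with transform $(1+|k|^2)^{-d-2}$. Multiply it by a small multiple of $\omega*\omega$, where $\omega\ge0$ is a narrow even bump.

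Let $J'=\int(\lambda_\tau*\mu)\,\mu_\tau|u|^2$. Averaging the Taylor expansion in Eq. (S10) gives $|\lambda_\tau-\lambda|\le C\tau\lambda^{1/2}+C\tau^{3/2}e^{-|\cdot|}$. Hence $J'=J+O(\sqrt\tau(J+Q))$. Since $\lambda$ is even and $|\lambda'-\lambda|\le\lambda$,

$$\begin{aligned}J'&=\frac12\iint\lambda(z-z')\,\mu_\tau(z)\mu_\tau(z')\big(|u(z)|^2+|u(z')|^2\big)\\&\ge\iint(\lambda'-\lambda)(z-z')\,\nabla\mu_\tau(z)\cdot\nabla\mu_\tau(z')=X[(\lambda'-\lambda)_{2\tau}].\end{aligned}$$

As $X[\lambda']\ge D/C$, it follows that $J+X[\lambda]\ge D/C-C\sqrt\tau(J+Q)$. We also have $J+X[\lambda]\ge J-CD$, because $\hat\lambda$ decays rapidly. A suitable convex combination of these two bounds gives

$$J+X[\lambda]\ge(J+D)/C-C\sqrt\tau(J+Q).$$

Finally, $\chi(x-y)^4\le8\chi(z-y)^4+C|B|^4e^{|B|-|z-y|}$, so $I(\tau)\le8J+C\tau Q$. With Eq. (S11), this proves Eq. (S8) for small $\tau$. ∎

### D. Lyapunov function across scales

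In Secs. D–F, we assume the hypothesis of Theorem 1 and take $M=N/\kappa$. Fix a small $h>0$ and define

$$U_2=\int_{\varepsilon^2}^h\mathcal S(s)\,ds,\qquad Y=\|\rho\|^2-\|\mu_h\|^2.$$

Parseval's identity gives $\|\rho-\mu_h\|^2\le Y$. Also $Q\le Y+C_h$. By Jensen's inequality, and since $\rho_h=\mu_h+o(1)$ uniformly,

$$(\rho^2)_h-(\rho_h)^2\ge0,\qquad\int\big[(\rho^2)_h-(\rho_h)^2\big]=Y+o(1). \tag{S12}$$

**Lemma 2.** $\displaystyle\;2\mathcal LU_2\le-Y-\int_{\varepsilon^2}^hI(s)\,ds+C\sqrt{DQ}+CQ/n.$

*Proof.* The heat equation gives the pointwise identity

$$\partial_s\ell^s=2\Delta\ell^s+(|u^s|^2)_s .$$

Integrate Eq. (S6) over $s$. Its last two terms contribute at most $CQ/n$, since $\mathcal S(\varepsilon^2)\le\log Q$. It remains to prove

$$\int(\ell^{\varepsilon^2}-\ell^h)\,dP\ge Y-C\sqrt{DQ}. \tag{S13}$$

Jensen's inequality gives $\ell^h\le\log\mu_{2h}$. To bound $\ell^{\varepsilon^2}$ from below, let $B\sim p_{\varepsilon^2}$ and $r_\pm=\rho(x\pm B)/\rho(x)$. The function $\log\rho+|x|^2/(4\varepsilon^2)$ is convex, so $r=r_+r_-\ge e^{-|B|^2/(2\varepsilon^2)}$. Using $-r\log r\le1-r$ and $(1-r)_+\le|1-r_+|+|1-r_-|$, we get

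$$-\log r\le\Big(1+\frac{|B|^2}{2\varepsilon^2}\Big)\big(|1-r_+|+|1-r_-|\big).$$

Averaging over $B$,

$$\ell^{\varepsilon^2}(x)\ge\log\rho(x)-\frac1{\rho(x)}\mathbb E\Big[\Big(1+\frac{|B|^2}{2\varepsilon^2}\Big)|\rho(x+B)-\rho(x)|\Big].$$

Since $a\le C\rho$, Eqs. (S1) and (S3) bound the $P$-integral of the last term by $C\sqrt{DQ}$. Next, $\log t\ge1-1/t$ gives

$$\int\log\frac\rho{\mu_{2h}}\,dP\ge\int(\rho-\mu_{2h})\,d\mu+\int(a-\rho)\Big(1-\frac{\mu_{2h}}\rho\Big)d\mu.$$

The first integral is $\sum_k(e^{-\varepsilon^2|k|^2}-e^{-2h|k|^2})|\hat\mu(k)|^2\ge Y$. The second is $O(\sqrt{DQ})$, by Eqs. (S1), (S3) and $\|(\mu_{2h})^*\|\le CQ^{1/2}$. This proves Eq. (S13). ∎

The two lemmas allow us to replace the activity by $\rho^2$. Let $G$ be an affine or quadratic functional of $\mu$ with smooth kernels. Let $g$ be its first variation, so that $N\nabla_iG=\nabla g(x_i)$.

**Lemma 3.** *For $\gamma\in(0,1)$ and $h\le h_0(\gamma)$, there is a smooth $U$, with $0\le U\le Ch^{1/3}+o(1)$, such that for both signs*

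$$\pm\mathcal H(G\pm U)\le\pm\int\rho^2\big[\Delta g+(1\pm\gamma)|\nabla g|^2\big]-\frac Y{C\sqrt h}+o(1). \tag{S14}$$

*Here $U$, $C$ and $h_0$ do not depend on $G$. The error is uniform over $G$ whose kernels are bounded in $C^\infty$.*

*Proof.* Take $U=h^{-1/2}U_2+AU_1$. Let $A\to\infty$ so slowly that $A\varepsilon^2/\kappa$, and $A$ times each $o(1)$ in Lemma 1, tend to zero. The bound on $U$ follows from $\mathcal S(s)\le C\log(2/s)$.

Since $\Gamma^{1/2}$ is a seminorm, Eq. (S7) and Cauchy–Schwarz give

$$M\Gamma(U_2)\le C\Big[h+\frac{\varepsilon^2\log(1/\varepsilon)}\kappa\Big]\int_{\varepsilon^2}^hI(s)\,ds.$$

The bracket is eventually at most $2h$. Combining Lemmas 1 and 2, and applying Young's inequality to $\sqrt{DQ}$, we get

$$\mathcal LU\le-\frac{Y+M\Gamma(U)}{C\sqrt h}-\frac{AD}C+o(1)Q. \tag{S15}$$

From Eq. (5), $\mathcal LG=\int\Delta g\,dP+o(1)Q$ and $M\Gamma(G)=\int|\nabla g|^2dP+o(1)Q$. Replacing $P$ by $P_{\varepsilon^2}$ in these integrals costs $O(\varepsilon Q)$. Replacing $P_{\varepsilon^2}$ by $\rho^2$ costs $O(\sqrt{DQ}+D)$, by Eq. (S4). Finally,

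$$|\Gamma(G\pm U)-\Gamma(G)|\le\gamma\Gamma(G)+2\Gamma(U)/\gamma .$$

For small $h$, Eq. (S15) absorbs all these errors up to $o(1)$, because $A\to\infty$ and $Q\le Y+C_h$. ∎

### E. Upper bound in Theorem 1

We regularize the entropy in a way that preserves the sharp constant. Fix $\delta>0$ and $\alpha\in(1/2,1)$. For positive $v\in H^1(\mathbb T)$, set

$$\Psi(\mu,v)=\int\Big[(\mu_h+\delta)\log v-2\sqrt v-\frac\delta2|\nabla v|^2\Big],\qquad\Psi(\mu)=\max_v\Psi(\mu,v).$$

Truncating $v$ to the range of $(\mu_h+\delta)^2$ increases $\Psi(\mu,v)$, strictly if it changes $v$. Maximizers therefore exist and take values in that range. With $r=\sqrt v-\delta\ge0$, they satisfy

$$\delta\,v\Delta v=r-\mu_h.$$

In particular, $\Delta v/v\le\delta^{-4}$. By elliptic regularity, the set $\mathcal V$ of all maximizers, as $\mu$ ranges over all probability measures, is compact in $C^\infty$.

Define $\mathcal J(\mu,v)=\int\mu_h^2\,\Delta v/v$. If $v$ is a maximizer for $\mu$, we split $\mu_h^2=(\mu_h^2-r^2)+r^2$ and integrate the second part by parts:

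$$\mathcal J(\mu,v)=-\int\frac{(\mu_h-r)^2(\mu_h+r)}{\delta v^2}-\delta\int\frac{r|\nabla v|^2}{v^2}\le0. \tag{S16}$$

Equality forces $r=\mu_h$, hence $\Delta v=0$, and hence $\mu=1$.

For each $v\in\mathcal V$, apply Lemma 3 to $G=\alpha\Psi(\cdot,v)$ with $1+\gamma=1/\alpha$. Here $g=\alpha(\log v)_h$, and Jensen's inequality gives $\Delta g+|\nabla g|^2/\alpha\le\alpha(\Delta v/v)_h$. By Eq. (S12),

$$\mathcal H(G+U)\le\alpha\mathcal J(\mu,v)+\Big(\delta^{-4}-\frac1{C\sqrt h}\Big)Y+o(1)\le\alpha\mathcal J(\mu,v)+o(1),$$

once $h$ is small in terms of $\alpha$ and $\delta$.

Choose a probability measure $\nu$ with full support on $\mathcal V$, and consider the joint law

$$Z^{-1}e^{M[\alpha\Psi(\mu,v)+U]}\,d\pi\,d\nu(v).$$

Integrating Eq. (6) over $v$ shows that the mean of $\mathcal J$ under this law is at least $-o(1)$. By compactness, Laplace's method applies to the $v$-integral uniformly in $\mu$. Every limit point of the law of $(\mu,v)$ is therefore supported on pairs in which $v$ is a maximizer for $\mu$. By Eq. (S16), the law concentrates at $\mu=1$.

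It follows that $M^{-1}\log Z\le\alpha\Psi(1)+Ch^{1/3}+o(1)$. Using Laplace's method again, together with $U\ge0$,

$$\limsup M^{-1}\log\int e^{\alpha M\Psi(\mu)}d\pi\le\alpha\Psi(1)+Ch^{1/3}.$$

Let $f$ be smooth with $\int e^f=1$. The choice $v=e^{2f}$ gives $\Psi(\mu)\ge2\int f_h\,d\mu-2-C_f\delta$. Also $\Psi(1)=2(1+\delta)[\log(1+\delta)-1]$. Sending $h\to0$ and then $\delta\to0$, we obtain

$$\limsup M^{-1}\log\int e^{2\alpha M\int f\,d\mu}\,d\pi\le0.$$

The supremum of $\int f\,d\mu$ over such $f$ is $\operatorname{Ent}(\mu)$. Markov's inequality and a finite cover of the compact set $\mathcal F$ give the upper bound with speed $M$ and rate $2\alpha\operatorname{Ent}$. Letting $\alpha\to1$ proves the first half of Eq. (2). In particular, $\mu\to1$ in probability. ∎

### F. Lower bound in Theorem 1

Heat smoothing decreases $\operatorname{Ent}$ and converges weakly to the identity. It therefore suffices to prove $\liminf M^{-1}\log\pi(\mu\in\mathcal O)\ge-2\operatorname{Ent}(\sigma_*)$ for smooth positive $\sigma_*\in\mathcal O$.

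**A path to the profile.** Consider paths of smooth positive densities, piecewise smooth in time, with

$$\partial_t\sigma=\Delta\sigma^2-\nabla\cdot(\sigma w),\qquad\sigma(0)=1,\quad\sigma(t_1)=\sigma_*.$$

Their cost is $\mathcal A=\frac14\int_0^{t_1}\|w\|^2dt$. We first find such paths with $\mathcal A$ arbitrarily close to $2\operatorname{Ent}(\sigma_*)$.

Run the porous medium equation from $\sigma_*$, using (i). The entropy decreases at rate $2\|\nabla\sigma\|^2$. The solution thus visits profiles $\bar\sigma\ge\min\sigma_*$ with $\|\nabla\bar\sigma\|$ arbitrarily small. Its time reversal, from $\bar\sigma$ to $\sigma_*$, has $w=4\nabla\sigma$ and cost $2\operatorname{Ent}(\sigma_*)-2\operatorname{Ent}(\bar\sigma)$. Precede this by linear interpolation from $1$ to $\bar\sigma$ in unit time. That segment has $w=2\nabla\sigma+\sigma^{-1}\nabla(-\Delta)^{-1}(\bar\sigma-1)$ and cost $O(\|\nabla\bar\sigma\|^2)$.

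**Following the path.** Fix such a path. The constants $C_1,C_2$ below depend only on it. Define

$$\varphi=(-\Delta)^{-1}(\mu_h-\sigma(t)),\qquad G(t)=-\tfrac12K(t)\|\nabla\varphi\|^2,\qquad K(t)=K_1e^{2C_1(t_1-t)}.$$

The first variation is $g=-K\varphi_h$. By Eq. (S12),

$$\int\rho^2\Delta g=K\int(\rho^2)_h(\mu_h-\sigma)\ge K\int\mu_h^2(\mu_h-\sigma)-KY\max\sigma-o(1).$$

The time derivative is

$$\partial_tG=C_1K\|\nabla\varphi\|^2-K\int\sigma^2(\mu_h-\sigma)+K\int\sigma w\cdot\nabla\varphi.$$

We split the last integral as

$$\int\rho\,w\cdot\nabla\varphi_h+\int(\sigma-\rho)\,w\cdot\nabla\varphi_h+\int[\sigma w-(\sigma w)_h]\cdot\nabla\varphi.$$

The first term satisfies

$$K\int\rho\,w\cdot\nabla\varphi_h+(1-\gamma)\int\rho^2|\nabla g|^2\ge-\frac{\|w\|^2}{4(1-\gamma)}.$$

Recall that $\|\rho-\mu_h\|^2\le Y$. For $C_1$ large enough, the other two terms sum to at least

$$-(\min\sigma)\|\mu_h-\sigma\|^2-Y-C_1\|\nabla\varphi\|^2-C_2h^2.$$

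Moreover, $\int(\mu_h^2-\sigma^2)(\mu_h-\sigma)\ge(\min\sigma)\|\mu_h-\sigma\|^2$. Apply Lemma 3 with the minus sign, taking $h$ so small that its $Y$ term dominates $K(0)(1+\max\sigma)Y$. We obtain

$$\partial_tG+\mathcal H(G-U)\ge-\frac{\|w\|^2}{4(1-\gamma)}-C_2K(0)h^2-o(1). \tag{S17}$$

Let $m(t)=M^{-1}\log\int e^{M(G(t)-U)}d\pi$. Its derivative is the tilted mean of $\partial_tG$. By Eq. (6), this equals the tilted mean of the left side of Eq. (S17). Since $\mu\to1$ in probability, $m(0)\ge-Ch^{1/3}-o(1)$. Therefore

$$m(t_1)\ge-\frac{\mathcal A}{1-\gamma}-C_2K(0)t_1h^2-Ch^{1/3}-o(1).$$

Weak neighborhoods of $\sigma_*$ are generated by finitely many Fourier modes. Hence there is $b_0>0$, independent of $K_1$ and of small $h$, such that $G(t_1)\le-b_0K_1$ outside $\mathcal O$. As $G-U\le0$ everywhere,

$$m(t_1)\le\max\{M^{-1}\log\pi(\mu\in\mathcal O),\,-b_0K_1\}+o(1).$$

Choose $K_1$ with $b_0K_1>1+\mathcal A/(1-\gamma)$. Take the dense limit, then $h\to0$, and then $\gamma\to0$. This gives $\liminf M^{-1}\log\pi(\mu\in\mathcal O)\ge-\mathcal A$ and completes the proof of Theorem 1. ∎

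### G. Lyapunov function for anti-correlated noise

From now on, $c\in[-1,0]$ is arbitrary and $M=N/(\kappa+\varepsilon^2)$. At $c=-1$, the form $\Gamma$ involves second derivatives of the first variation. We therefore construct a functional for which these are bounded.

Let $K=3d$ and $\beta=1-1/K$. For a smooth positive probability density $\rho$, define

$$F(\rho)=\min\;\tfrac12\,\mathbb E\big[\beta|\zeta|^2+K^{-1}|\mathbb E(\zeta\mid x)|^2\big].$$

The minimum is over random pairs $(x,\zeta)\in\mathbb T\times\mathbb R^d$ with $x\sim\rho$ and $x+\zeta$ uniform on $\mathbb T$. Clearly $\beta W_2(\rho,1)^2\le2F(\rho)\le W_2(\rho,1)^2$.

**Lemma 4.** *For each such $\rho$ there is a periodic $\psi$, with $1-K\le\nabla^2\psi\le1$, such that for every smooth positive probability density $\rho'$,*

$$0\le F(\rho')-F(\rho)-\int\psi\,(\rho'-\rho)\le\tfrac K2W_2(\rho,\rho')^2. \tag{S18}$$

*Moreover,*

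$$\int\rho^2\Delta\psi\le-\|\rho-1\|^2-\frac{\|\rho\nabla^2\psi\|^2}{2K^2}. \tag{S19}$$

*Proof.* **Duality.** Let $\mathcal C(x,p)$ be the least value of $\frac12[\beta\,\mathbb E|\zeta|^2+K^{-1}|\mathbb E\zeta|^2]$ over laws of $\zeta$ with $x+\zeta\sim p$ on $\mathbb T$. This cost is convex in $p$. It is lower semicontinuous, because bounded second moments give tightness and convergence of means. By (iii), $F(\rho)=\sup_\varphi[\int\psi\rho-\int\varphi]$, where

$$\psi(x)=\frac{|x|^2}2-\max_y\Big[x\cdot y-\frac{|y|^2}{2K}-\Phi(y)\Big].$$

Here $y=x+\mathbb E\zeta$, and $\Phi$ is the convex envelope of $\varphi+\beta|\cdot|^2/2$ on $\mathbb R^d$.

Replacing $\varphi$ by the periodic function $\Phi-\beta|\cdot|^2/2$ leaves $\psi$ unchanged and cannot increase $\int\varphi$. Functions of this form are uniformly Lipschitz, so one of them attains the supremum. Fix it.

The maximizing point $y=T(x)$ is characterized by $x-T(x)/K\in\partial\Phi(T(x))$. It satisfies $T=x-\nabla\psi$ and $0\le\nabla T\le K$. Since the primal and dual values agree, an optimal pair satisfies, for almost every $x$,

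$$\mathbb E(x+\zeta\mid x)=T(x),\qquad\mathbb E(\Phi(x+\zeta)\mid x)=\Phi(T(x)). \tag{S20}$$

**Proof of Eq. (S18).** The lower bound follows from duality. For the upper bound, let $x+w\sim\rho'$ be an optimal $W_2$ coupling, with $w$ conditionally independent of $\zeta$ given $x$. Use $(x+w,\zeta-w)$ as a competitor for $F(\rho')$. Jensen's inequality gives

$$F(\rho')\le F(\rho)+\mathbb E[\nabla\psi(x)\cdot w]+\tfrac12\mathbb E|w|^2.$$

The bound $\nabla^2\psi\ge1-K$ now gives Eq. (S18).

**Proof of Eq. (S19).** We show that almost everywhere

$$\Delta\psi+\frac{|\nabla^2\psi|^2}{2K^2}\le\frac1\rho-1. \tag{S21}$$

Multiplying by $\rho^2$ and integrating then finishes the proof. Let $t_1,\dots,t_d\in[0,K]$ be the eigenvalues of $\nabla T$, so that $\Delta\psi=\sum_i(1-t_i)$.

First consider the set on which $\zeta$ is deterministic given $x$. For each Borel subset $E$ of it, uniformity of $x+\zeta$ and the area formula give $\int_E\rho\le|T(E)|\le\int_E\det\nabla T$. Hence $\prod_it_i\ge\rho$ almost everywhere on this set. Since $t-1-\log t\ge(t-1)^2/(2K^2)$ on $(0,K]$, the left side of Eq. (S21) is at most $-\log\rho\le1/\rho-1$.

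At the remaining points, Eq. (S20) shows that $x+\zeta$ lies in the closed convex set $\{y:\,x-T(x)/K\in\partial\Phi(y)\}$. Its law is not a point mass, so its mean $T(x)$ is not an extreme point of that set. There is thus a direction $e$ with $T(x+te/K)=T(x)+te$ for small $|t|$. Wherever $T$ is differentiable, one eigenvalue therefore equals $K$. The left side of Eq. (S21) is then at most $d-K+d/2\le-1$. ∎

**Lemma 5.** *Along any dense limit, there is a smooth function $V$ of the configuration such that*

$$W^2/C-o(1)\le V\le CW^2+o(1),\qquad\mathcal H(V)\le-\mathcal E/C+o(1).$$

*Proof.* Let $U_3=F(\rho)$ with $\rho=\mu_{\varepsilon^2}$, and write $\tilde\psi=\psi_{\varepsilon^2}$. By Eq. (S18), $U_3$ is $C^{1,1}$ in the particle positions and $N\nabla_iU_3=\nabla\tilde\psi(x_i)$. By Eq. (S18) and (ii), its second derivative along velocities $(v_i)$ is almost everywhere at most

$$\frac1N\sum_iv_i\cdot\nabla^2\tilde\psi(x_i)v_i+K\int\frac{|N^{-1}\sum_iv_i\,p_{\varepsilon^2}(z-x_i)|^2}{\rho(z)}\,dz.$$

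The argument leading to Eq. (S6) bounds the contribution of the second term to $\mathcal LU_3$ by $CN^{-1}\sum_\square\sup_\square a\le C/n$. Thus $\mathcal LU_3\le\int P_{\varepsilon^2}\Delta\psi+C/n$.

Now apply Eqs. (S4) and (S19), together with $\|\nabla^2\psi\|^2\le2\|\rho\nabla^2\psi\|^2+C\|\rho-1\|^2$. This gives

$$\mathcal LU_3\le-C^{-1}\big(\|\rho-1\|^2+\|\nabla^2\psi\|^2\big)+CD+C/n. \tag{S22}$$

For bounded $f$, Eq. (S3) gives

$$\int f^2dP\le C\int(f^*\rho^*)^2\le C\|f^*\|^2+C\|f\|_\infty^2\mathcal E.$$

Use this with $f=|\nabla\tilde\psi|$ and with $f(x)=\sup_{|y-x|\le\varepsilon}|\nabla^2\tilde\psi(y)|$. Both are bounded by $C$. Both satisfy $\|f^*\|\le C\|\nabla^2\psi\|$, by Eq. (S1) and the Poincaré inequality. They enter Eq. (5) with weights $\kappa$ and $\varepsilon^2$, respectively, so

$$M\Gamma(U_3)\le C(\|\nabla^2\psi\|^2+\mathcal E). \tag{S23}$$

Set $U=U_3+AU_1$, where $A$ is now a large constant. Since $M\le N\varepsilon^{-2}$ and $Q\le1+\mathcal E$, Lemma 1 and Eqs. (S22), (S23) give

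$$\mathcal LU\le-C^{-1}[\mathcal E+M\Gamma(U)]+o(1).$$

For a small constant $\theta>0$, the function $V=\theta U$ then satisfies the bound on $\mathcal H(V)$ almost everywhere. The bounds on $V$ follow from $W_2(\mu,\rho)\le C\varepsilon$ and $U_1=o(1)$.

Finally, for each system, mollify $V$ in the particle positions at a sufficiently small scale. The Hessian of $V$ is bounded, while $\nabla V$, $\mathcal E$ and the coefficients of $\mathcal L$ are continuous. The mollified function therefore satisfies the same bounds everywhere, up to $o(1)$. ∎

### H. Proof of Theorem 2

It suffices to prove that Eq. (4) eventually holds along every dense limit, with constants depending only on $d$ and $\lambda$. If $n_0$ and $\varepsilon_0$ did not exist, there would be a dense limit consisting of counterexamples.

**Upper bound.** By Eq. (6) and Lemma 5, the mean of $\mathcal E$ tends to zero under the law proportional to $e^{MV}\pi$. Under this law, $W$ and $V$ therefore tend to zero in probability. It follows that $\int e^{MV}d\pi\le e^{o(M)}$. Markov's inequality gives, for every $\eta>0$,

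$$\pi(W>\eta)\le e^{-M[\eta^2/C-o(1)]}.$$

**Lower bound.** Let $g(x)=\cos2\pi x^{(1)}$, where $x^{(1)}$ is the first coordinate, and let $G_0=\int g\,d\mu$. By Eq. (S5), $\mathcal LG_0\ge-C(W+\mathcal E)-o(1)$. For $x-y=\varepsilon z$ with $|z|\le1$,

$$|\nabla g(x)-\nabla g(y)|^2=\varepsilon^2\,[z^{(1)}\partial_1^2g(x)]^2+O(\varepsilon^3).$$

Apply Eq. (S5) with the kernels $\lambda$ and $(z^{(1)})^2\lambda$. Since $\kappa+|c|\varepsilon^2\ge(\kappa+\varepsilon^2)/2$, we obtain $M\Gamma(G_0)\ge1/C-C(W+\mathcal E)-o(1)$.

Set $G=tG_0-V$ with $t>0$ small, and use $\Gamma(G)\ge\frac12t^2\Gamma(G_0)-\Gamma(V)$. Lemma 5 absorbs the terms in $\mathcal E$, leaving

$$\mathcal H(G)\ge t\mathcal LG_0+\tfrac12t^2M\Gamma(G_0)-\mathcal H(V)\ge t^2/C-CtW-o(1).$$

Choose $t=2C^2\eta$, which is allowed when $\eta<\eta_0$. Then $\mathcal H(G)$ is eventually bounded below by a positive constant on $\{W\le\eta\}$, and by a finite constant everywhere. By Eq. (6), the law proportional to $e^{MG}\pi$ gives $\{W>\eta\}$ a probability of at least some $p(\eta)>0$.

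The upper bound shows that $G\to0$ in $\pi$-probability, so $\int e^{MG}d\pi\ge e^{-o(M)}$. Moreover, $G\le CtW-W^2/C+o(1)\le C'\eta^2+o(1)$. Consequently,

$$\pi(W>\eta)\ge p(\eta)\,e^{-M\sup G}\int e^{MG}d\pi\ge e^{-M[C'\eta^2+o(1)]}.$$

Enlarging the constant gives Eq. (4). ∎
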